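\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\EXC}{\mathbin{\smallsetminus}}
\newcommand{\op}{\mathbin{o}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Scope Grammar under Background Axioms:\\ Bracket Bounds and Output-Sensitive Enumeration of Readings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule stated in natural language can have exponentially many bracketings, and which of them really differ depends on background knowledge. We study the readings of a sentence of length $N$ over conjunction, disjunction, negation, and exception, with all bracketings admitted, modulo an arbitrary set $\Gamma$ of axioms. Suppose that the readings fall into $K$ classes, and let $d\le\log_2K$ be their Vapnik--Chervonenkis dimension on the models of $\Gamma$. We prove that every class contains a reading with at most $36d^3$ pairs of brackets, under the convention that scopes extend as far to the right as possible. The bound is independent of $N$, and its exponent cannot be lowered below two. It follows that one reading per class can be listed in $N^{O(\log^3 2K)}$ steps, where a step may test a conjunction of literals for consistency with $\Gamma$. In particular, ambiguity of a sentence under hyponymy or Horn axioms is decidable in polynomial time, which answers a question of Turaev. For sentences over conjunction and disjunction alone, we list the classes in a number of steps polynomial in $N$ and $K$. These results hold although the equivalence of two given readings is coNP-complete under hyponymy axioms. Under such axioms, ambiguity becomes NP-complete if the number of sentences is unbounded or if an admissibility constraint is part of the input.
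\end{abstract}

\section{Introduction}\label{sec:intro}

The criterion ``diabetes and obesity or diabetic retinopathy'' can be formalized as $(a\wedge b)\vee c$ or as $a\wedge(b\vee c)$. The two formulas disagree only about a patient who has diabetic retinopathy without diabetes. A system that knows the axiom $c\to a$ therefore has no reason to ask which one was meant. In general, a system that translates rules into logic should present one reading for each class of readings that its background knowledge cannot tell apart. When there are few classes, it should be able to find them quickly.

Turaev \cite{turaev} models this situation by the \emph{scope grammar}
\[
E\;\to\;E\wedge E\mid E\vee E\mid E\EXC E\mid\neg E\mid a,
\]
where $\EXC$ stands for ``except''. He counts the classes exactly for repetition-free sentences over $\wedge,\vee$ in the absence of axioms, using the uniqueness of read-once normal forms. Axioms destroy that uniqueness, since two implications suffice to identify two atoms. In their presence, the method of \cite{turaev} is an enumeration that is exponential in the worst case and passes each comparison of two readings to a solver. Even the complexity of deciding whether there is more than one class is left open there, as Problem~4.

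Comparing two given readings is indeed hard. We show that the family of \emph{all} readings nevertheless has a strong structure, which no set of axioms can destroy: if one class can only be expressed with many brackets, then many scope decisions can be varied independently, and so there are many classes. Write $N$ for the length of the sentence and $K$ for its number of classes, and call it a \emph{consistency test} to ask whether a conjunction of literals is consistent with the axioms. Our contributions are the following; in the first three, all bracketings are admitted.

\begin{enumerate}[nosep,topsep=2pt]
\item For every sentence and every set of axioms, each class contains a reading with at most $36d^3$ brackets, where $d\le\log_2K$ is the Vapnik--Chervonenkis dimension of the readings (Theorem~\ref{thm:main}). Quadratically many brackets can be necessary (Proposition~\ref{prop:lower}).
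\item For $k\ge2$, one can list $\min(k,K)$ pairwise inequivalent readings of a sentence in $N^{O(\log^3k)}$ steps and consistency tests (Theorem~\ref{thm:enum}). If a sentence is ambiguous, a reading with at most two brackets shows it (Corollary~\ref{cor:amb}). Hence ambiguity of a sentence is decidable in polynomial time whenever consistency tests are.
\item For sentences over $\wedge,\vee$, all classes can be listed in a number of steps and consistency tests polynomial in $N$ and $K$ (Theorem~\ref{thm:positive}).
\item Under hyponymy axioms, equivalence of two readings is coNP-complete, and ambiguity is NP-complete for unboundedly many sentences or for a constraint given in the input. Assuming the Strong Exponential Time Hypothesis, ambiguity has no strongly subquadratic test even for one sentence over $\wedge,\vee$ (Section~\ref{sec:limits}).
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:prelim} give the background and the notation. Section~\ref{sec:brackets} introduces brackets and the operation that moves them, and Section~\ref{sec:bound} proves the bracket bound. Sections~\ref{sec:enum} and~\ref{sec:positive} contain the algorithms, Section~\ref{sec:limits} the hardness results, and Section~\ref{sec:concl} some open problems.

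\section{Related work}\label{sec:related}

\paragraph{Bracketings of a fixed word.}
The closest work is \cite{turaev}, from which we take the grammar, the notion of a class modulo axioms, and the dynamic program over spans that Section~\ref{sec:positive} refines. Associative spectra \cite{csakany} count the term functions obtained by bracketing a product of independent variables. The possible values of a word of constants under all bracketings are studied in the theory of languages recognized by finite groupoids \cite{beaudry}. In our problem one bracketing must serve for a whole set of assignments, which may be exponentially large and is given only implicitly.

\paragraph{Redundant readings in computational semantics.}
For quantifier scope, Vestre \cite{vestre} generates non-redundant scopings, and Koller, Thater, and Regneri \cite{kt06,krt08} remove equivalent readings from underspecified descriptions. Koller and Thater \cite{kt10} compute weakest readings by rewrite rules whose direction depends on polarity. Our Lemma~\ref{lem:shift} is a rule of that kind for connectives. These methods derive equivalences and entailments from local rules, whereas we need exact equivalence modulo arbitrary axioms. In autoformalization, Acar and Goldweber \cite{acar} enclose a statement between sufficient and necessary formulas and treat the gap as its residual ambiguity. Lemma~\ref{lem:extreme} describes such a gap for bracketings.

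\paragraph{Dimension, formula size, and enumeration.}
The Sauer--Shelah lemma \cite{vc,sauer,shelah} bounds a family of dimension $d$ on a set $M$ by $(|M|+1)^d$. Here $M$ can be exponentially large, and Corollary~\ref{cor:sauer} replaces $|M|$ by the length of the sentence at the price of a larger exponent. The product of two one-sided quantities in our main proof follows the idea of Khrapchenko's formula-size bound \cite{khrapchenko}. Proposition~\ref{prop:lower} uses the separating atoms of the monotone Karchmer--Wigderson game \cite{kw}. We measure enumeration by input and output size together, as in \cite{jyp,fk}. Our NP- and coNP-hardness proofs adapt the known hardness of equivalence for monotone formulas \cite{bhr}.

\section{Preliminaries}\label{sec:prelim}

A \emph{sentence} is a word
\[
w=\neg^{k_1}a_1\;o_1\;\neg^{k_2}a_2\;o_2\cdots o_{n-1}\;\neg^{k_n}a_n,
\qquad k_i\ge0,\quad o_i\in\{\wedge,\vee,\EXC\},
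\]
with $n$ atoms and length $N\ge2$. It is \emph{positive} if it contains neither $\neg$ nor $\EXC$. A \emph{reading} is a derivation tree of $w$ in the scope grammar, viewed as a formula, with $A\EXC B$ meaning $A\wedge\neg B$. The \emph{span} of a node is the interval of $w$ that its subtree covers. A \emph{skeleton} is a sequence $w_1\|\cdots\|w_s$ of sentences, and its readings are the conjunctions of one reading of each.

A \emph{case} is a truth assignment $x$ to the atoms of the skeleton, and $t(x)$ is the value of the reading $t$ at $x$. A consistent set $\Gamma$ of axioms, which may mention further atoms, determines the nonempty set $M$ of cases compatible with it. We call these cases \emph{models}. Every nonempty set of cases arises from some $\Gamma$. We assume that the atoms of the skeleton are distinct. This loses nothing, since repeated atoms can be renamed apart and their copies required to agree on $M$.

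\begin{definition}[Classes and dimension]
Two readings are \emph{equivalent}, written $t\equiv t'$, if they agree on $M$. The number of equivalence classes is $K$, and the skeleton is \emph{$\Gamma$-ambiguous} if $K\ge2$. A family of readings \emph{shatters} a set $X$ of cases if it realizes every function $X\to\{0,1\}$. The \emph{dimension} $d$ is the largest size of a subset of $M$ shattered by the family of all readings. Thus $2^d\le K$.
\end{definition}

A \emph{consistency test} asks whether some model satisfies a given conjunction of literals. Our algorithms access $\Gamma$ only through such tests, and we count each test as one step. A test takes polynomial time when $\Gamma$ consists of \emph{hyponymy axioms} $a\to b$, of Horn clauses, or of clauses with two literals. The same holds when the atoms are linear inequalities over the rationals. Two decision trees with $\ell$ and $\ell'$ leaves can be compared on $M$ with at most $\ell\ell'$ tests, one for each pair of leaves with different outputs.

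We write $\bar e=1-e$ for a bit $e$, and $\oplus$ for addition modulo two. Logarithms have base two.

\section{Brackets and contexts}\label{sec:brackets}

If every scope extends by default as far to the right as possible, then parentheses are needed exactly around the compound left operands.

\begin{definition}[Brackets]
A binary node is \emph{bracketed} if its left operand is not an atom. The span of that operand is then a \emph{bracket} of the reading. The \emph{default reading} is the one without brackets.
\end{definition}

For example, the default reading of $\neg a\wedge b\vee c$ is $\neg(a\wedge(b\vee c))$, while $((\neg a)\wedge b)\vee c$ has two brackets.

Put $\gamma(\vee)=1$ and $\gamma(\wedge)=\gamma(\EXC)=0$. Put $\gamma'(o)=\gamma(o)$ for $o\in\{\wedge,\vee\}$ and $\gamma'(\EXC)=1$. In $A\op B$, the operand $A$ is \emph{decisive} at $x$ if $A(x)=\gamma(o)$, and $B$ is decisive at $x$ if $B(x)=\gamma'(o)$. The value of $A\op B$ is $\gamma(o)$ exactly when some operand is decisive. If $B$ is not decisive, the value is $A(x)$. If $A$ is not decisive, the value is $B(x)$, negated when $o$ is $\EXC$.

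\begin{definition}[Contexts]
A \emph{context} $C$ is a formula with one leaf replaced by a hole $\square$, and $C[u]$ is the result of filling the hole with $u$. The \emph{side operands} of $C$ are the operands that branch off the path from the root to the hole. Its \emph{polarity} is the parity of the number of steps of that path that enter the operand of a $\neg$ or the right operand of an $\EXC$. It is \emph{open} at $x$ if none of its side operands is decisive at $x$. It is a \emph{chain} if the hole is its rightmost leaf.
\end{definition}

If $C$ has polarity $p$ and is open at $x$, then $C[u](x)=u(x)\oplus p$. If $C$ is not open at $x$, then $C[u](x)$ does not depend on $u$.

For two readings of one span and a bit $e$, write $u'\preceq_e u$ if $u'(x)=e$ implies $u(x)=e$ for \emph{every case} $x$, whether or not it is a model. Thus $u'\preceq_eu$ is the same as $u\preceq_{\bar e}u'$, and for a context $C$ of polarity $p$,
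\begin{equation}\label{eq:mono}
u'\preceq_e u\quad\Longrightarrow\quad C[u']\preceq_{e\oplus p}C[u].
\end{equation}

When $F$ is a chain, $F[A\op B]$ and $F[A]\op B$ are readings of the same word. They are always comparable.

\begin{lemma}[Shifting a connective]\label{lem:shift}
Let $F$ be a chain.
\begin{enumerate}[label=(\alph*),nosep]
\item If $B$ is not decisive at $x$, then $F[A\op B]$ and $F[A]\op B$ both have the value $F[A](x)$.
\item $F[A\op B]\preceq_{\gamma(o)}F[A]\op B$.
\item If $F$ has polarity $0$ and is open at $x$, then both readings have the value $(A\op B)(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A right operand that is not decisive passes on the value of the left operand, which gives (a). At all other cases $F[A]\op B$ has the value $\gamma(o)$, which gives (b). In (c), the chain acts as the identity at $x$.
\end{proof}

The \emph{left-to-right evaluation} of a reading computes each left operand first and skips the right operand if the left one is decisive. It is a decision tree on the atoms.

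\begin{lemma}[Readings with few brackets]\label{lem:few}
A sentence has at most $N^{2c}$ readings with at most $c$ brackets, and they can be listed in time $N^{O(c+1)}$. The left-to-right evaluation of each has at most $2n^{c+1}$ leaves.
\end{lemma}
\begin{proof}
The set of brackets determines the reading from the root down. Consider the span of an internal node. If some bracket is a proper prefix of this span, the longest such bracket is the left operand of the node. Otherwise the node is the leading $\neg$, if there is one, and the first binary connective if not. There are at most $(\binom N2+1)^c\le N^{2c}$ sets to try.

When the evaluation reads $a_p$, no left side operand on the path to $a_p$ is decisive. For $p<n$, the left operand of $o_p$ ends in $a_p$, so its value is that of $a_p$ up to a fixed negation. Hence one value of $a_p$ leads to $a_{p+1}$, and the other causes a \emph{jump} over the right operand of $o_p$. After a jump, the evaluation either halts or resumes at an atom $a_{q+1}$ such that $o_p$ lies in the left operand of $o_q$. In the latter event $o_q$ is bracketed, so a run resumes at most $c$ times. A run is determined by the positions of the jumps after which it resumes, its last atom, and the value of that atom. This leaves at most $n^c\cdot2n$ runs.
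\end{proof}

\section{Bounding the number of brackets}\label{sec:bound}

\begin{theorem}[Bracket bound]\label{thm:main}
Let $w$ be a sentence, let $M$ be any nonempty set of cases, and let $d$ be the dimension of the readings of $w$ on $M$. Then every class contains a reading with at most $36d^3$ brackets. If $|M|=1$, two brackets suffice.
\end{theorem}

The proof starts from a representative in which removing a bracket, or widening one in a certain way, always changes the value at some model. We assemble these models into shattered sets, and then count the brackets against the sizes of those sets.

Fix a class. Choose in it a reading $t$ with the fewest brackets and, subject to that, with the greatest total length of brackets. For a node $v$ of $t$, let $t_v$ be its subtree. Let $p(v)$ be the polarity of its context in $t$, and let $M_v$ be the set of models at which that context is open. If replacing $t_v$ by another reading of its span changes the class of $t$, then the two subtrees differ at some member of $M_v$.

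\begin{definition}[One-sided dimensions]
For a bit $e$, let $h_e(v)$ be the largest size of a subset of $M_v$ shattered by the readings $u\preceq_e t_v$ of the span of $v$.
\end{definition}

On such a shattered set $t_v$ has the constant value $e$, because at each of its points some $u\preceq_e t_v$ has the value $e$.

\begin{lemma}[Growth of shattered sets]\label{lem:growth}
Let $v$ be a binary node with children $v_L,v_R$ and $t_v=A\op B$. Put $\gamma=\gamma(o)$ and $\gamma'=\gamma'(o)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $h_\gamma(v)\ge h_\gamma(v_L)+h_{\gamma'}(v_R)$.
\item If $v$ is bracketed, then $h_\gamma(v)\ge h_\gamma(v_L)+1$.
\item If $v$ is bracketed and $v^*$ is a proper ancestor of $v$ with $t_{v^*}=F[t_v]$ for a chain $F$ of polarity $0$, then
\[
h_{\bar\gamma}(v^*)\ge1+\max\{h_{\bar\gamma}(v_L),\,h_{\overline{\gamma'}}(v_R)\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
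The set $M_{v_L}$ consists of the members of $M_v$ at which $B$ is not decisive. The set $M_{v_R}$ consists of those at which $A$ is not decisive.

(a) Let $X_L$ and $X_R$ be shattered sets witnessing $h_\gamma(v_L)$ and $h_{\gamma'}(v_R)$. They are disjoint, since $A$ is decisive on $X_L$ and not on $X_R$. Let $A'\preceq_\gamma A$ and $B'\preceq_{\gamma'}B$. Each new operand is decisive only where the old one is, so $A'\op B'\preceq_\gamma t_v$. For the same reason $A'\op B'$ equals $A'$ on $X_L$, and equals $B'$, up to a fixed negation, on $X_R$. Choosing $A'$ and $B'$ independently shatters $X_L\cup X_R$.

(b) Write $A=G[a]$, where $a$ is the last atom of $A$ and $G$ is a chain. Replacing $G[a]\op B$ by $G[a\op B]$ removes the bracket of $v$ and leaves all other brackets unchanged. By the choice of $t$, the two subtrees differ at some $y\in M_v$. By Lemma~\ref{lem:shift}(a), $B$ is decisive at $y$. Hence $y\notin X_L$, and
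\[
(a\op B)(y)=(A\op B)(y)=\gamma,\qquad G[a\op B](y)=\bar\gamma .
\]
Let $y'$ be the case obtained from $y$ by setting $a$ to $\gamma$; it need not be a model. Since $a$ does not occur in $G$, we have $A(y')=G[a\op B](y)=\bar\gamma$.

Now take any $A'\preceq_\gamma A$ and write $A'=G'[a]$ with $G'$ a chain. Then $A'(y')=\bar\gamma$, and therefore $G'[a\op B](y)=\bar\gamma$. On the other hand $(A'\op B)(y)=\gamma$. By Lemma~\ref{lem:shift}, both readings equal $A'$ on $X_L$, and
\[
G'[a\op B]\;\preceq_\gamma\;A'\op B\;\preceq_\gamma\;t_v .
\]
So every pattern on $X_L$ occurs with both values at $y$, and $X_L\cup\{y\}$ is shattered.

(c) Replacing $F[A\op B]$ by $F[A]\op B$ lengthens the bracket of $v$ and leaves all other brackets unchanged. By the choice of $t$, the two subtrees differ at some $y\in M_{v^*}$. By Lemma~\ref{lem:shift}(a), $B$ is decisive at $y$, so $F[A\op B](y)=\bar\gamma$. By Lemma~\ref{lem:shift}(c), $F$ is not open at $y$. Hence $y\notin M_v$, and $F[u](y)=\bar\gamma$ for every $u$.

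Take any $A'\preceq_{\bar\gamma}A$ and $B'\preceq_{\overline{\gamma'}}B$. The operand $B'$ is decisive wherever $B$ is, in particular at $y$. Thus $F[A']\op B'$ has the value $\gamma$ at $y$, while $F[A'\op B']$ has the value $\bar\gamma$. On $M_v$ the chain $F$ is open, so both readings equal $A'\op B'$ there. By Lemma~\ref{lem:shift}(b) and \eqref{eq:mono},
\[
F[A']\op B'\;\preceq_{\bar\gamma}\;F[A'\op B']\;\preceq_{\bar\gamma}\;t_{v^*}.
\]
Keeping $B'=B$ and varying $A'$, we shatter $y$ together with a set witnessing $h_{\bar\gamma}(v_L)$. Keeping $A'=A$ and varying $B'$, we shatter $y$ together with a set witnessing $h_{\overline{\gamma'}}(v_R)$.
\end{proof}

The counting uses one elementary fact about trees.

\begin{lemma}[Weighted trees]\label{lem:weights}
Let $T$ be a finite rooted tree in which every node has at most two children and a positive integer weight. Suppose that the weight of each node is at least the sum of the weights of its children, and is strictly greater than the weight of each of its great-grandchildren. If the root has weight $\Phi$, then $T$ has at most $6\Phi-3$ nodes.
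\end{lemma}
\begin{proof}
Let the \emph{excess} of a node be its weight minus the sum of the weights of its children. The excesses are nonnegative and sum to $\Phi$, so at most $\Phi$ nodes have positive excess. These include all leaves, so at most $\Phi-1$ nodes have two children. Call a node \emph{idle} if it has one child and excess zero. Then at most $2\Phi-1$ nodes are not idle. The condition on great-grandchildren excludes three consecutive idle nodes. Assigning each idle node to its first non-idle descendant therefore assigns at most two nodes to each, and $|T|\le3(2\Phi-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $H_e(v)=h_{e\oplus p(v)}(v)$. If $v'$ lies below $v$, then $M_{v'}\subseteq M_v$, and the context between the two nodes is open on $M_{v'}$. Substitution into this context preserves shattering, so \eqref{eq:mono} gives
\begin{equation}\label{eq:down}
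H_e(v')\le H_e(v)\le H_e(\text{root})\le d\qquad(e=0,1).
\end{equation}
The \emph{type} of a bracketed node $v$ with connective $o$ is the bit
\[
e=\gamma(o)\oplus p(v)=\gamma(o)\oplus p(v_L)=\gamma'(o)\oplus p(v_R).
\]
For a bracketed node $v$ of type $e$, and for $v^*$ as in Lemma~\ref{lem:growth}(c), that lemma says
\begin{align}
H_e(v)&\ge H_e(v_L)+\max\{1,H_e(v_R)\},\label{eq:add}\\
H_{\bar e}(v^*)&\ge1+\max\{H_{\bar e}(v_L),H_{\bar e}(v_R)\}.\label{eq:lift}
\end{align}
In particular $H_e(v)\ge1$. If $t$ has no brackets there is nothing to prove, so we may assume that it has one, and then $d\ge1$.

\emph{The tree of brackets.} A node that is not bracketed has at most one child that is not an atom. So every subtree containing a bracketed node has a unique highest one. The bracketed nodes, ordered by ancestry, therefore form a rooted tree $T$, in which a node has at most one child within each of its two operands.

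We claim that $H_0+H_1$ is strictly smaller at $v_3$ than at $v_0$ whenever $v_0,v_1,v_2,v_3$ is a descending path in $T$. If some $v_{i+1}$ lies in the left operand of $v_i$, this follows from \eqref{eq:add} and \eqref{eq:down}. Otherwise the path in $t$ from $v_0$ to $v_2$ never enters a left operand. Two of the nodes $v_0,v_1,v_2$ have the same polarity, say $v_i$ and $v_j$ with $i<j$, and the context between them is a chain of polarity $0$. Since $v_{j+1}$ lies in an operand of $v_j$, the claim follows from \eqref{eq:lift} and \eqref{eq:down}.

\emph{Mixed nodes.} Call a node of $T$ \emph{mixed} if both $H_0$ and $H_1$ are positive there. By \eqref{eq:down}, the ancestors in $T$ of a mixed node are mixed. Give each mixed node the weight $H_0H_1$. For a node $v$ of type $e$,
\[
H_e(v)H_{\bar e}(v)\;\ge\;\bigl(H_e(v_L)+H_e(v_R)\bigr)H_{\bar e}(v)\;\ge\;H_0(v_L)H_1(v_L)+H_0(v_R)H_1(v_R).
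\]
With \eqref{eq:down}, this gives the first hypothesis of Lemma~\ref{lem:weights} for the tree of mixed nodes. The second follows from the claim, since both factors are positive and neither increases downward. So the number $\mu$ of mixed nodes is at most $6d^2-3$.

\emph{The remaining nodes.} Deleting the mixed nodes from $T$ leaves at most $\mu+1$ subtrees. At the root of each, $H_{\bar e}=0$ for some $e$. Then $H_{\bar e}$ vanishes throughout that subtree, and all its nodes have type $e$. By \eqref{eq:down}, \eqref{eq:add}, and the claim, Lemma~\ref{lem:weights} applies with the weight $H_e$, so the subtree has at most $6d-3$ nodes. Altogether
\[
|T|\le\mu+(\mu+1)(6d-3)<(6d^2-2)(6d-2)<36d^3 .
\]

\emph{One model.} If $M=\{x\}$, then $H_e(\text{root})=0$ unless $t(x)=e$. So $H_0+H_1\le1$ at every node, with equality at the bracketed nodes. By \eqref{eq:add}, no bracketed node has another in its left operand, so all of them lie on one chain. If there were three, two would have the same polarity, say $v^*$ above $v$. With $e$ the type of $v$, we would have $H_e(v^*)\ge1$ by \eqref{eq:down} and $H_{\bar e}(v^*)\ge1$ by \eqref{eq:lift}, a contradiction.
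\end{proof}

Together with Lemma~\ref{lem:few}, the theorem bounds the number of classes and the complexity of each.

\begin{corollary}[Classes and dimension]\label{cor:sauer}
For every sentence and every consistent set of axioms, $2^d\le K\le N^{72d^3}$. Every reading agrees on $M$ with a decision tree that has at most $2n^{36d^3+1}$ leaves.
\end{corollary}

The exponent $3$ in Theorem~\ref{thm:main} cannot be replaced by any number below $2$, even for positive sentences.

\begin{proposition}[Quadratic lower bound]\label{prop:lower}
For every $m\ge2$ there are a positive sentence and a set $M$ of $2m$ cases, so that $d\le\log K\le2m$, for which every reading in some class has at least $m(m-1)$ brackets.
\end{proposition}
\begin{proof}
Let $w=g_1\vee\cdots\vee g_m$, where $g_i$ is the word
\[
z_{i1}\wedge b\vee b\wedge z_{i2}\wedge b\vee b\wedge\cdots\wedge z_{im}
\]
and each $b$ stands for a fresh atom. Let $M=\{x_1,\dots,x_m,y_1,\dots,y_m\}$, with every $b$ true in all these cases. In $x_l$ the atom $z_{ij}$ is true exactly when $i=l$, and in $y_l$ it is false exactly when $j=l$. The reading $\bigvee_i\bigl(z_{i1}\wedge(b\vee b)\wedge\cdots\wedge z_{im}\bigr)$ is true at every $x_l$ and false at every $y_l$. Let $t$ be any reading in its class.

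The left-to-right evaluation of $t$ at $x_i$ reads every $z_{ij}$. Otherwise, setting $z_{ij}$ to $0$ in $x_i$ would leave $t$ true, and monotonicity would give $t(y_j)=1$. Now consider a factor $z_{ij}\wedge b\vee b'\wedge z_{i,j+1}$. Having read $z_{ij}$, the evaluation reads $b$ and skips the right operand of the $\vee$. If the second $\wedge$ were not bracketed, its left operand would be $b'$, and $z_{i,j+1}$ would lie in the skipped operand. So each of these $m(m-1)$ connectives is bracketed.
\end{proof}

\section{Enumerating the classes}\label{sec:enum}

The bracket bound restricts the search to a short list of readings, and these readings can be compared by consistency tests alone. It also tells the algorithm when to stop, although $d$ is not known in advance.

\begin{theorem}[Output-sensitive enumeration]\label{thm:enum}
Given a skeleton of length $N$ with $s$ sentences and an integer $k\ge2$, one can list $\min(k,K)$ pairwise inequivalent readings in $N^{O(s\log^3k)}$ steps, counting consistency tests as steps. One reading from every class can be listed in $N^{O(s\log^3 2K)}$ steps, without knowledge of $K$.
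\end{theorem}
\begin{proof}
First we show that every class has a reading with at most $36d^3$ brackets in each sentence. Take a reading $t_1\wedge\cdots\wedge t_s$, and let $M'$ be the set of models at which all $t_j$ with $j\ne i$ are true. If $M'$ is empty, we may replace $t_i$ by the default reading. Otherwise the readings of the $i$-th sentence have dimension at most $d$ on $M'$, and Theorem~\ref{thm:main} gives a replacement for $t_i$ that agrees with it on $M'$. In both situations the class is unchanged. Do this for $i=1,\dots,s$ in turn.

Put $r=\lceil\log k\rceil$ and $c=36r^3$. List the readings with at most $c$ brackets in each sentence. By Lemma~\ref{lem:few} there are at most $N^{2cs}$ of them, and each has a decision tree with at most $(2N^{c+1})^s$ leaves. Comparing the trees pairwise sorts the list into classes in $N^{O(sr^3)}$ steps.

If $d\le r$, the list meets every class. If $d>r$, some set $X\subseteq M$ of size $r$ is shattered. Apply the first paragraph with $X$ in place of $M$. It shows that the listed readings already shatter $X$, so the list meets at least $2^r\ge k$ classes. In either event it meets at least $\min(2^r,K)$ classes.

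To find all classes, run this procedure for $r=1,2,\dots$ until the list meets fewer than $2^r$ classes. It then meets all $K$ of them, and this happens by $r=\lfloor\log K\rfloor+1$.
\end{proof}

For fixed $s$ and $k$, the question whether $K\ge k$ is thus decidable in polynomial time whenever consistency tests are. For $s=1$ and $k=2$ the test takes a simple form.

\begin{corollary}[Ambiguity criterion]\label{cor:amb}
A sentence is $\Gamma$-ambiguous if and only if some reading with at most two brackets is inequivalent to the default reading. This can be decided with polynomially many steps and consistency tests. In particular, $\Gamma$-ambiguity of a sentence under hyponymy or Horn axioms is decidable in polynomial time.
\end{corollary}
\begin{proof}
If the sentence is ambiguous, some reading differs from the default reading at a model $x$. By Theorem~\ref{thm:main} applied to $\{x\}$, so does a reading with at most two brackets. The converse is immediate. By Lemma~\ref{lem:few}, there are at most $N^4$ readings to compare with the default, each with a decision tree of at most $2n^3$ leaves.
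\end{proof}

\section{Enumerating the classes of the positive fragment}\label{sec:positive}

For positive sentences the bound improves from quasi-polynomial to polynomial. We construct a small decision tree for an arbitrary reading, and we show that each span has one context that is open whenever any other is. A dynamic program can then keep at most $K$ readings per span. Throughout this section the sentence is positive, so every context has polarity $0$, and in the left-to-right evaluation every evaluated subtree has the value of the last atom read in it.

For a span $\sigma$, let $t^+_\sigma$ be a reading in which $\wedge$ binds more tightly than $\vee$. It is a disjunction of \emph{terms}. Let $t^-_\sigma$ be a reading in which $\vee$ binds more tightly than $\wedge$. It is a conjunction of \emph{clauses}. Say that $\sigma$ is \emph{ambiguous at} $x$ if two of its readings differ at $x$.

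\begin{lemma}[Extreme readings]\label{lem:extreme}
Every reading $u$ of $\sigma$ satisfies $t^-_\sigma\le u\le t^+_\sigma$ at every case. Hence $\sigma$ is ambiguous at $x$ exactly when some term of $t^+_\sigma$ is true at $x$ and some clause of $t^-_\sigma$ is false at $x$.
\end{lemma}
\begin{proof}
Let the root of $u$ split $\sigma$ into $\sigma_1$ and $\sigma_2$, and use induction. If the root is $\vee$, then $t^+_{\sigma_1}\vee t^+_{\sigma_2}$ has the same terms as $t^+_\sigma$. If it is $\wedge$, the terms of $t^+_\sigma$ are those of the two parts, except that the last term of $\sigma_1$ is joined to the first of $\sigma_2$. If each part has a true term, then either one of these terms is unchanged or the joined term is true. This proves the upper bound, and the lower bound is dual.
\end{proof}

\begin{lemma}[Small decision trees]\label{lem:tree}
Given a reading $t$ of a positive sentence, one can construct a decision tree with $O(n^2K^2)$ leaves that agrees with $t$ on $M$, in a number of steps polynomial in $n$ and $K$.
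\end{lemma}
\begin{proof}
Let $\sigma_q$ be the suffix of the sentence that starts at $a_q$. A \emph{partial run to $q$} is a sequence of atoms and values that the left-to-right evaluation of $t$ reads before arriving at $a_q$. Call it \emph{live} if it is followed by some model at which $\sigma_q$ is ambiguous. By Lemma~\ref{lem:extreme}, at most $n^2$ consistency tests decide whether a partial run is live.

The decision tree imitates the evaluation of $t$ as long as the partial run is live. When it reaches a partial run to $q$ that is not live, it evaluates the default reading of $\sigma_q$ instead, which needs at most $n+1$ leaves. To see that this is correct, let $x$ be a model following that partial run. No left side operand on the path to $a_q$ is decisive at $x$. Deleting these operands and their connectives from $t$ leaves a reading of $\sigma_q$ with the value $t(x)$. Since $\sigma_q$ is not ambiguous at $x$, its default reading has that value too.

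It remains to show that there are at most $K^2$ live partial runs to each $q$. To such a run $\pi$ we attach a chain $F_\pi$ by nesting one link for each atom $a_p$ read in $\pi$, with the first atom outermost.
\begin{itemize}[nosep]
\item If $\pi$ gives $a_p$ the value that is not decisive for $o_p$, the next atom is $a_{p+1}$. The link is $a_p\mathbin{o_p}\square$.
\item If $\pi$ gives $a_p$ the value $\gamma(o_p)$, the evaluation jumps and resumes at some $a_{r+1}$ with $r>p$. The link is $(a_p\mathbin{o_p}G)\mathbin{o_r}\square$, where $G$ is the default reading of the span from $a_{p+1}$ to $a_r$.
\end{itemize}
In the second situation the value $\gamma(o_p)$ is not decisive for $o_r$, since the evaluation resumes there. So $F_\pi$ is open at every case following $\pi$. Both $F_\pi[t^+_{\sigma_q}]$ and $F_\pi[t^-_{\sigma_q}]$ are readings of the whole sentence, and the set of models at which they differ is
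\[
Z_\pi=\{x\in M: F_\pi\text{ is open at }x\text{ and }\sigma_q\text{ is ambiguous at }x\}.
\]
This set is determined by a pair of classes, so it takes at most $K^2$ values.

Let $\pi\ne\pi'$ be live partial runs to $q$. They first differ in the value of some atom $a_p$, and we may suppose that $\pi$ gives it the value $\gamma(o_p)$. A model $x$ witnessing that $\pi$ is live belongs to $Z_\pi$. It does not belong to $Z_{\pi'}$, because $F_{\pi'}$ contains the link $a_p\mathbin{o_p}\square$, which is not open at $x$. Thus $\pi\mapsto Z_\pi$ is injective. There are therefore at most $nK^2$ live partial runs in all, and the tree has at most $(nK^2+1)(n+1)$ leaves.
\end{proof}

A \emph{context of} a span $\sigma$ is one that becomes a reading of the whole sentence when a reading of $\sigma$ fills its hole. For the span $\sigma$ from $a_i$ to $a_j$, put
\[
C_\sigma=(L\mathbin{o_{i-1}}\square)\mathbin{o_j}R .
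\]
Here $L$ is the reading $t^+$ of the prefix ending at $a_{i-1}$ if $o_{i-1}=\wedge$, and its reading $t^-$ if $o_{i-1}=\vee$. Likewise $R$ is the reading $t^+$ or $t^-$ of the suffix starting at $a_{j+1}$, according as $o_j$ is $\wedge$ or $\vee$. We omit $L$ and its connective if $i=1$, and $R$ and its connective if $j=n$.

\begin{lemma}[Most open context]\label{lem:context}
If some context of $\sigma$ is open at $x$, then $C_\sigma$ is open at $x$. Consequently $C_\sigma[u]\equiv C_\sigma[u']$ implies $C[u]\equiv C[u']$ for every context $C$ of $\sigma$.
\end{lemma}
\begin{proof}
Let $C$ be open at $x$, and suppose that $i>1$. Its left side operands $A_1,\dots,A_r$, taken from left to right, cover the atoms $a_1,\dots,a_{i-1}$. None is decisive for the connective that follows it. Joining them by the connectives between them and associating to the right therefore gives a reading of the prefix with the value $A_r(x)$. This value is not decisive for $o_{i-1}$. By Lemma~\ref{lem:extreme}, neither is $L(x)$. The argument for $R$ is the mirror image.

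If $C_\sigma[u]\equiv C_\sigma[u']$, then $u$ and $u'$ agree at every model where $C_\sigma$ is open, and hence at every model where $C$ is open.
\end{proof}

\begin{theorem}[Output-polynomial enumeration]\label{thm:positive}
For a positive sentence, one reading from every class can be listed in a number of steps and consistency tests polynomial in $N$ and $K$.
\end{theorem}
\begin{proof}
For readings of a span $\sigma$, write $u\sim u'$ if $C_\sigma[u]\equiv C_\sigma[u']$. This relation has at most $K$ classes. By Lemma~\ref{lem:tree} it can be decided in a number of steps polynomial in $n$ and $K$. We compute a set $U(\sigma)$ of representatives for each span, in order of length, starting with the atoms. For a longer span, form all readings $u_1\op u_2$, where a connective $o$ splits $\sigma$ into $\sigma_1,\sigma_2$ and $u_i\in U(\sigma_i)$. There are at most $nK^2$ of these candidates. Keep one from each $\sim$-class that occurs among them.

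No class is missed. Let $u_1\op u_2$ be any reading of $\sigma$, and by induction choose $u_i'\in U(\sigma_i)$ with $u_i'\sim u_i$. Apply Lemma~\ref{lem:context} to the context $C_\sigma[\square\op u_2]$ of $\sigma_1$, and then to the context $C_\sigma[u_1'\op\square]$ of $\sigma_2$. This gives
\[
u_1\op u_2\;\sim\;u_1'\op u_2\;\sim\;u_1'\op u_2' .
\]
For the whole sentence $C_\sigma=\square$, so $U(\sigma)$ is the required list. The algorithm makes $O(n^3K^3)$ comparisons.
\end{proof}

\section{Equivalence, boundaries, and admissibility constraints}\label{sec:limits}

The results above depend on the presence of all bracketings, and their cost depends on the number of sentences. Unless $\mathrm P=\mathrm{NP}$, the polynomial ambiguity test needs both restrictions. A \emph{span-local constraint} \cite{turaev} specifies which connectives may be the root of which spans; we take it to be given as a table.

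\begin{proposition}[Hardness]\label{prop:hard}
Let $\Gamma$ be a set of hyponymy axioms given in the input.
\begin{enumerate}[label=(\alph*),nosep]
\item Equivalence of two given readings of a positive sentence is coNP-complete.
\item It is NP-complete to decide whether a positive sentence has two inequivalent readings that satisfy a given span-local constraint.
\item $\Gamma$-ambiguity of skeletons with negation and an unbounded number of sentences is NP-complete.
\end{enumerate}
\end{proposition}
\begin{proof}
A satisfying assignment of $\Gamma$, together with two readings that differ at it, is a certificate of inequivalence. This gives the upper bounds. For hardness, let $\varphi$ be a formula in conjunctive normal form. Take an atom $p_\ell$ for each literal $\ell$ and an atom $q_{c,\ell}$ for each occurrence of $\ell$ in a clause $c$. Let $\Gamma$ consist of the axioms $p_\ell\to q_{c,\ell}$. Fix any bracketings of
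\[
P=\bigwedge_\xi\,(p_\xi\vee p_{\neg\xi}),\qquad Q=\bigvee_c\,\bigwedge_{\ell\in c}q_{c,\ell},
\]
where $\xi$ ranges over the variables of $\varphi$.

Some model satisfies $P\wedge\neg Q$ exactly when $\varphi$ is satisfiable. Given a satisfying assignment, make $p_\ell$ and $q_{c,\ell}$ true precisely for the false literals $\ell$. Conversely, given such a model, choose for each variable a literal $\ell$ with $p_\ell$ true, and make that literal false. Every clause $c$ contains a literal with $q_{c,\ell}$ false, and that literal was not chosen.

For (a), take fresh atoms $z,z'$. The readings $((z\wedge z')\vee P)\vee Q$ and $(z\wedge(z'\vee P))\vee Q$ belong to one sentence and differ exactly where $\neg z\wedge P\wedge\neg Q$ holds. For (b), permit just the nodes of these two readings. Only one span then has two permitted roots, so no third reading satisfies the constraint.

For (c), take a sentence $p_\xi\vee p_{\neg\xi}$ for each variable, and a sentence $\neg\,q_{c,\ell_1}\wedge\cdots\wedge q_{c,\ell_r}$ for each clause $c=\{\ell_1,\dots,\ell_r\}$. Every reading of a clause sentence is false when all its atoms are true, and its default reading is true otherwise. Add a sentence $z\wedge z'\vee z''$ on fresh atoms. If $\varphi$ is unsatisfiable, every reading of the skeleton is false at every model. If it is satisfiable, some model makes the default readings of the other sentences true and separates the two readings of the last one.
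\end{proof}

Without axioms, ambiguity of a repetition-free positive sentence is decided in one pass \cite{turaev}. The next result gives evidence that hyponymy axioms rule out so cheap a test, as was expected there. We use a theorem of Williams \cite{williams}: under the Strong Exponential Time Hypothesis, there is no $\varepsilon>0$ for which one can decide in time $O(m^{2-\varepsilon})$ whether two lists of $m$ vectors in $\{0,1\}^{\lceil\log^2m\rceil}$ contain an orthogonal pair with one vector from each list.

\begin{proposition}[No subquadratic test]\label{prop:seth}
Under the Strong Exponential Time Hypothesis, for no $\varepsilon>0$ is $\Gamma$-ambiguity of a positive sentence under hyponymy axioms decidable in time $O((N+|\Gamma|)^{2-\varepsilon})$.
\end{proposition}
\begin{proof}
Take atoms $u_1,\dots,u_m$ and $v_1,\dots,v_m$ for the vectors of the two lists, and an atom $c_l$ for each coordinate. Let $\Gamma$ contain $u_i\to c_l$ when $u_i$ has a $1$ in coordinate $l$, and $c_l\to v_j$ when $v_j$ has a $1$ there. By Lemma~\ref{lem:extreme}, the sentence
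\[
u_1\vee\cdots\vee u_m\vee z\wedge v_1\wedge\cdots\wedge v_m
\]
is ambiguous at a case exactly when some $u_i$ is true and some $v_j$ is false. A model with $u_i$ true and $v_j$ false exists exactly when the two vectors are orthogonal. The instance has size $m\log^{O(1)}m$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under arbitrary background axioms, every class of readings of a sentence has a representative whose number of brackets is at most cubic in the logarithm of the number of classes. When conjunctions of literals can be tested for consistency in polynomial time, this gives a polynomial ambiguity test and a quasi-polynomial enumeration in the size of input and output, with negation and exceptions included. For positive sentences the enumeration is polynomial in that size. Under hyponymy axioms, deciding whether all readings of a sentence agree thus takes polynomial time, while deciding whether two given readings agree is coNP-complete.

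We leave three problems open. (1) Determine the best exponent in Theorem~\ref{thm:main}, which lies between two and three. (2) Decide whether Theorem~\ref{thm:positive} extends to negation and exceptions, where a span need not have extreme readings. (3) Find the fixed admissibility constraints under which a bracket bound survives. Negation locality, the constraint adopted in \cite{turaev}, is the natural first case.

\begin{thebibliography}{99}

\bibitem{acar} U.~A. Acar and E.~Goldweber. Safe autoformalization: sufficiency and necessity with entailment graphs. arXiv:2611.31571, 2026.

\bibitem{beaudry} M.~Beaudry, F.~Lemieux, and D.~Th\'erien. Groupoids that recognize only regular languages. In \emph{Proc. ICALP}, 2005.

\bibitem{bhr} P.~A. Bloniarz, H.~B. Hunt III, and D.~J. Rosenkrantz. Algebraic structures with hard equivalence and minimization problems. \emph{J. ACM} 31:879--904, 1984.

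\bibitem{csakany} B.~Cs\'ak\'any and T.~Waldhauser. Associative spectra of binary operations. \emph{Mult.-Valued Log.} 5:175--200, 2000.

\bibitem{fk} M.~L. Fredman and L.~Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. \emph{J. Algorithms} 21:618--628, 1996.

\bibitem{jyp} D.~S. Johnson, M.~Yannakakis, and C.~H. Papadimitriou. On generating all maximal independent sets. \emph{Inform. Process. Lett.} 27:119--123, 1988.

\bibitem{kw} M.~Karchmer and A.~Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM J. Discrete Math.} 3:255--265, 1990.

\bibitem{khrapchenko} V.~M. Khrapchenko. Method of determining lower bounds for the complexity of $\Pi$-schemes. \emph{Math. Notes} 10:474--479, 1971.

\bibitem{krt08} A.~Koller, M.~Regneri, and S.~Thater. Regular tree grammars as a formalism for scope underspecification. In \emph{Proc. ACL-08: HLT}, 218--226, 2008.

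\bibitem{kt06} A.~Koller and S.~Thater. An improved redundancy elimination algorithm for underspecified representations. In \emph{Proc. COLING/ACL}, 409--416, 2006.

\bibitem{kt10} A.~Koller and S.~Thater. Computing weakest readings. In \emph{Proc. ACL}, 30--39, 2010.

\bibitem{sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13:145--147, 1972.

\bibitem{shelah} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.} 41:247--261, 1972.

\bibitem{turaev} S.~Turaev. The scope grammar of natural-language rules: counting and enumerating readings modulo logical equivalence. arXiv:2611.01825, 2026.

\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16:264--280, 1971.

\bibitem{vestre} E.~J. Vestre. An algorithm for generating non-redundant quantifier scopings. In \emph{Proc. EACL}, 1991.

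\bibitem{williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348:357--365, 2005.

\end{thebibliography}

\end{document}
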